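# Which way the revolving door turns: sharp small-gain conditions for the blind identification of networks with loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The revolving door criterion of Materassi and Salapaka determines a transfer function in a single feedback loop from output spectra, up to a choice between two roots. This article asks how much feedback an arbitrary network can carry before such an ambiguity appears. If no two nodes are parents of each other, a spectral density is generated by at most one network whose diagonally scaled $\ell^r$ gain is below $2^{-\min(1/r,\,1-1/r)}$. The threshold is $1$ for absolute gains and $1/\sqrt2$ for the spectral norm. Neither delays, nor causality, nor knowledge of the noise levels is required. A single graph on twelve nodes shows that the constant is best possible for every $r$. Up to the threshold $1/\sqrt2$, the network can be read from any solution of an explicit system of linear matrix inequalities. Unmeasured nodes are handled by $d$-separation.

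## Introduction

Many interconnected systems can be watched but not probed. Their dynamics must then be recovered from the spectral density of the outputs and from prior knowledge of the graph. Feedback is a basic obstacle, since a node in a loop is correlated with the noise of the nodes it drives.

The usual remedy is a delay. Blind identification is possible for strictly causal, minimum phase networks [2], and for networks with uncorrelated noises and no algebraic loops [3]. Materassi and Salapaka [1] dispense with delays. Their *revolving door criterion* [1, Theorem 27] shows that a transfer function in a single loop satisfies a quadratic equation whose coefficients are computed from Wiener filters. They note that causality sometimes eliminates one root. Their analysis does not say what selects the true root in general, or what replaces the quadratic equation when loops interlock.

At a fixed frequency the problem is that of a linear structural equation model with complex coefficients. The known results for such models are local or negative. A graph with a directed cycle is never globally identifiable [4]. If there are no cycles of length two, a generic covariance of the model has finitely many explanations [5]. The same multiplicity occurs in non-recursive structural vector autoregressions [6], where one response is to retain all the solutions [7]. Special globally identifiable families are given in [8]. For one static cycle of length at least three, distinct equivalent models have reciprocal loop gains [9]. This implies the real, single-loop case of the uniqueness theorem below and is its closest precedent. The absence of two-cycles also characterizes identifiability in Lyapunov models [10], but there the noise is known and the equations are linear in the unknowns.

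This article shows that a bound on the gain selects one network on *every* graph without two-cycles, and it finds the largest bound that does so. The bound does not depend on the number of nodes, their degrees or the noise spectra, and no parameter values are excluded as non-generic. Acyclic networks have gain zero, so only feedback is restricted. The selected network can also be computed by convex programming, although the equations it solves are quadratic and can have exponentially many solutions.

Section I introduces graphs and gains, and Section II formulates the problems. Section III proves uniqueness and its sharpness. Section IV gives the convex programs. Section V treats unmeasured nodes. One longer proof is deferred to the Appendix.

## Notation and basic definitions

- $V=\{1,\dots,n\}$: the set of nodes.
- $B_l$, $B_{IJ}$: row $l$ of $B$, and the submatrix with rows $I$ and columns $J$.
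- $B^*$, $|B|$, $\rho(B)$, $\operatorname{diag}(B)$: conjugate transpose, entrywise modulus, spectral radius and diagonal part.
- $\|B\|_r$: the operator norm induced by the $\ell^r$ norm on $\mathbb C^n$, for $1\le r\le\infty$.
- $r'$: the conjugate exponent, $1/r+1/r'=1$.
- $\gamma_r:=2^{-\min(1/r,\,1/r')}$, so that $\gamma_1=\gamma_\infty=1$ and $\gamma_2=1/\sqrt2$.

## I. Preliminaries

### A. Oriented graphs

Chains (directed paths), descendants and $d$-separation have their usual meaning, as in [1].

**Definition 1 (Families and oriented graphs).** In a directed graph $G$ on $V$, the *family* $F_l$ consists of $l$ and its parents. A matrix $B$ *conforms to* $G$ if $B_{lk}=0$ whenever $k\notin F_l$. The graph is *oriented* if

$$k\in F_l\setminus\{l\}\quad\Longrightarrow\quad l\notin F_k. \tag{1}$$

An oriented graph may have self-loops and any number of loops of length at least three. A conforming matrix may vanish on edges of $G$.

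### B. The gain of a network

**Definition 2 (Gain).** The $\ell^r$ *gain* of $Q\in\mathbb C^{n\times n}$ is

$$g_r(Q):=\inf\{\|SQS^{-1}\|_r:\ S\text{ positive diagonal}\}.$$

The gain does not depend on the units of the signals. For $r=2$ it is the scaled norm used in small-gain tests. It vanishes for acyclic graphs, as one sees by scaling geometrically along a topological order.

**Lemma 3.** *The following properties hold.*

1. $g_r(Q)=g_{r'}(Q^T)=g_{r'}(Q^*)$.
2. $g_1(Q)=g_\infty(Q)=\rho(|Q|)$.
3. *If $g_r(Q)<1$, every principal submatrix of $I-Q$ is invertible. Moreover, for $K\subseteq V$ and $R=V\setminus K$, the matrix*
$$Q^K:=Q_{KK}+Q_{KR}(I-Q_{RR})^{-1}Q_{RK} \tag{2}$$
*satisfies $g_r(Q^K)\le g_r(Q)$.*

*Proof.* Property 1 is the duality of $\ell^r$ and $\ell^{r'}$.

For property 2, we have $\|SQS^{-1}\|_\infty=\|S|Q|S^{-1}\|_\infty\ge\rho(|Q|)$. If $\Gamma\ge|Q|$ is entrywise positive with Perron vector $u$, then $S_{ll}=1/u_l$ gives a norm of at most $\rho(\Gamma)$. Let $\Gamma$ decrease to $|Q|$. The case $r=1$ follows from property 1.

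For property 3, scale so that $\|Q\|_r\le\gamma<1$. Principal submatrices of $Q$ obey the same bound, which gives invertibility. Given $x_K$, put $x_R=(I-Q_{RR})^{-1}Q_{RK}x_K$. Then $Qx=(Q^Kx_K,\,x_R)$, so for $r<\infty$

$$\|Q^Kx_K\|_r^r+\|x_R\|_r^r\le\gamma^r\big(\|x_K\|_r^r+\|x_R\|_r^r\big).$$

Hence $\|Q^K\|_r\le\gamma$. The case $r=\infty$ follows from property 2. ∎

The condition $\rho(|Q|)<1$ has a direct meaning: $I-Q$ remains invertible when the links are independently attenuated and shifted in phase.

## II. Linear Dynamic Influence Models and problem formulations

**Definition 4 (LDIM [1]).** A *Linear Dynamic Influence Model* with graph $G$ is a system $y=Q(z)y+e$ of stationary processes. The matrix $Q(z)$ is real-rational, has no poles on the unit circle and conforms to $G$. Its diagonal vanishes at nodes without self-loops. On the unit circle, every principal submatrix of $I-Q(z)$ is invertible, and the rational spectrum $\Phi_e(z)$ is diagonal and positive definite.

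Nodes are scalar unless stated otherwise, and $Q(z)$ need not be causal. Evaluating an LDIM at a point of the unit circle gives the following object.

**Definition 5 (Realization).** A *realization* of $\Phi\succ0$ on $G$ is a pair $(Q,\Omega)$ of constant matrices such that $Q$ conforms to $G$, $\Omega$ is positive diagonal, and

$$\Phi=(I-Q)^{-1}\Omega\,(I-Q)^{-*}.$$

We always write $A=I-Q$ and $D=\Omega^{-1}$, so that $\Phi^{-1}=A^*DA$.

Self-loops cannot be seen in the outputs [1, Lemma 16]. The object to be recovered is therefore

$$Q^\circ:=I-\operatorname{diag}(A)^{-1}A,$$

which equals $Q$ when the diagonal of $Q$ is zero.

**Example 1 (Causality does not select a root).** Let $\Pi$ be the $3\times3$ cyclic permutation matrix. The pairs $(\tfrac12\Pi,\,I)$ and $(2\Pi,\,4I)$ both give

$$\Phi^{-1}=\tfrac54I-\tfrac12(\Pi+\Pi^T).$$

Both are causal LDIMs on the same loop. Taking $m$ disjoint copies gives $2^m$ realizations of one spectrum.

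**Problem 1 (Selection).** Find the largest $\gamma$ such that, on every oriented graph, $\Phi$ and the prior knowledge $g_r(Q)<\gamma$ determine $Q^\circ$.

**Problem 2 (Computation).** Compute that $Q^\circ$ without enumerating the realizations of $\Phi$.

## III. Uniqueness of the small-gain network

### A. The selection theorem

**Theorem 6 (Small-gain selection).** *Let $G$ be oriented and let $1\le r\le\infty$. If $(Q,\Omega)$ and $(\tilde Q,\tilde\Omega)$ realize the same $\Phi$ on $G$, and*

$$g_r(Q)<\gamma_r,\qquad g_r(\tilde Q)<\gamma_r,$$

*then $Q^\circ=\tilde Q^\circ$. If $Q$ and $\tilde Q$ also have the same diagonal, the two realizations coincide.*

The two networks may have small gain in unrelated scalings. The proof lets one of them act on the rows of a matrix and the other on its columns.

*Proof.* Put $p=r'$ and choose $\gamma<\gamma_r$ above both gains. By Lemma 3 there are positive diagonal matrices $S,\tilde S$ with

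$$\|SQ^TS^{-1}\|_p\le\gamma,\qquad\|\tilde S\tilde Q^*\tilde S^{-1}\|_p\le\gamma.$$

Let $\nu(U)$ be the entrywise $\ell^p$ norm of $\tilde SUS$. Applying the first bound to each row and the second to each column gives

$$\nu(UQ)\le\gamma\,\nu(U),\qquad\nu(\tilde Q^*U)\le\gamma\,\nu(U). \tag{3}$$

It suffices to show that corresponding rows of $A$ and $\tilde A$ are proportional.

*Case $r\le2$.* Here $\gamma_r=2^{-1/p}$. Define $W=\tilde D\tilde AA^{-1}$. Since $\tilde A^*\tilde D\tilde A=A^*DA$,

$$WA=\tilde D\tilde A,\qquad \tilde A^*W=A^*D. \tag{4}$$

Let $U=W-\operatorname{diag}(W)$, and fix $l\ne k$.

If $k\notin F_l$, the first equation in (4) gives $W_{lk}=\sum_hW_{lh}Q_{hk}$. The term $h=l$ vanishes because $Q_{lk}=0$. Thus $U_{lk}=(UQ)_{lk}$.

If $k\in F_l$, then $l\notin F_k$ by (1). The second equation in (4) gives $W_{lk}=\sum_h\overline{\tilde Q_{hl}}\,W_{hk}$. The term $h=k$ vanishes because $\tilde Q_{kl}=0$. Thus $U_{lk}=(\tilde Q^*U)_{lk}$.

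Every nonzero entry of $U$ therefore equals the corresponding entry of $UQ$ or of $\tilde Q^*U$. By (3), $\nu(U)\le2^{1/p}\gamma\,\nu(U)$, so $U=0$. Hence $W$ is diagonal, and $\tilde D\tilde A=WA$ gives the claim.

*Case $r\ge2$.* Here $\gamma_r=2^{-1/r}$. Let $\Lambda=\operatorname{diag}(A)\operatorname{diag}(\tilde A)^{-1}$, and define

$$U_1=\tilde D\tilde A-\Lambda^*DA,\qquad U_2=(\Lambda\tilde A-A)^*D,\qquad U=U_1+U_2.$$

Both $U_1$ and $U_2^*$ conform to $G$, and $U_2$ has zero diagonal. By (1), $U_1$ and $U_2$ have disjoint supports. Expanding the products gives

$$U-\tilde Q^*U_1-U_2Q=\tilde A^*U_1+U_2A=\tilde A^*\tilde D\tilde A-A^*DA. \tag{5}$$

The right side is zero. By (3), disjointness and Hölder's inequality,

$$\nu(U)\le\gamma\big(\nu(U_1)+\nu(U_2)\big)\le2^{1/r}\gamma\,\nu(U).$$

Thus $U=0$. In particular $U_2=0$, which means $A=\Lambda\tilde A$. ∎

For a single loop of length $n\ge3$ with loop gain $L$, we have $\rho(|Q|)=|L|^{1/n}$. The condition $|L|<1$ thus singles out one of the networks admitted by the revolving door. Theorem 6 extends this rule to every oriented graph.

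**Remark.** Identity (5) also gives a dimension-free error bound. Let $(Q,\Omega)$ and $(\tilde Q,\tilde\Omega)$ realize $\Phi$ and $\tilde\Phi$ on an oriented graph. Suppose that $Q$ and $\tilde Q$ have zero diagonals and spectral norms at most $\gamma<1/\sqrt2$. Taking $\nu$ to be the Frobenius norm yields

$$\|\Omega^{-1}(Q-\tilde Q)\|_F\le\frac{\|\Phi^{-1}-\tilde\Phi^{-1}\|_F}{1-\sqrt2\,\gamma}.$$

### B. Consequences for dynamic networks

**Corollary 7 (One frequency suffices).** *Consider two LDIMs with the same oriented graph, no self-loops and the same output spectrum. If both have $\ell^r$ gain below $\gamma_r$ at a point $z_0$ of the unit circle, they have the same $Q(z)$ and $\Phi_e(z)$.*

*Proof.* The gain is an infimum of continuous functions, so both strict bounds persist on an arc around $z_0$. Theorem 6 gives equality on that arc. Rational functions that agree on an arc are identical. ∎

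For causal networks, both hypotheses can be placed on the direct feedthrough alone. Call a rational matrix *stable* if it has no poles in $|z|\ge1$, including at infinity.

**Theorem 8 (Algebraic loops).** *Consider two LDIMs without self-loops, on arbitrary graphs, such that $Q$, $\tilde Q$, $(I-Q)^{-1}$ and $(I-\tilde Q)^{-1}$ are stable. Assume that $Q(\infty)$ and $\tilde Q(\infty)$ conform to a common oriented graph and have $\ell^r$ gain below $\gamma_r$. If the output spectra agree, then $Q=\tilde Q$ and the noise spectra agree.*

*Proof.* Write $\Phi_e=P\Omega P^*$, where $\Omega$ is constant and positive diagonal, $P$ is diagonal, $P$ and $P^{-1}$ are stable, and $P(\infty)=I$. Then $\Phi_y=H\Sigma H^*$, with

$$H(z)=A(z)^{-1}P(z)A(\infty),\qquad\Sigma=A(\infty)^{-1}\Omega A(\infty)^{-*}.$$

Both $H$ and $H^{-1}$ are stable, and $H(\infty)=I$. A spectral factorization with these properties is unique [11], so the two models share $H$ and $\Sigma$. By Theorem 6 applied to $\Sigma$, they share $A(\infty)$ and $\Omega$. They therefore share $A(\infty)H^{-1}=P^{-1}A$. Since $A$ has unit diagonal, this matrix determines both $P$ and $A$. ∎

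The assumption of no algebraic loops, with a known ordering of the feedthrough, is the special case of an acyclic graph and gain zero.

### C. Sharpness

**Theorem 9.** *The hypotheses of Theorem 6 are sharp in the following sense.*

1. *On every graph that is not oriented, some $\Phi$ has two distinct realizations with zero diagonal and gain zero.*
2. *There is an oriented graph $G_{12}$ on twelve nodes with this property: for every $\varepsilon>0$, some $\Phi$ has two distinct real realizations $(Q_\pm,I)$ on $G_{12}$ such that $Q_\pm$ have zero diagonal and*
$$\|Q_\pm\|_r<\gamma_r+\varepsilon\quad\text{for all }r\in[1,\infty].$$
3. *Statement 2 also holds with the norm bound replaced by $\rho(Q_\pm)<\varepsilon$.*

*Proof.* For statement 1, let nodes $1$ and $2$ be parents of each other. Take $Q_{21}=1$ with noise variances $(1,1)$, and take $\tilde Q_{12}=1/2$ with noise variances $(1/2,2)$. Set all other links to zero and all other variances to one. Both choices give $\Phi_{11}=\Phi_{12}=1$ and $\Phi_{22}=2$.

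Let $G_{12}$ have node set $\mathbb Z_4\times\mathbb Z_3$, with an edge $u\to v$ when

$$v-u\in\{(0,1),\,(2,1),\,(1,0),\,(1,1),\,(1,2)\}.$$

This set is disjoint from its negative, so $G_{12}$ is oriented.

Let $N$ be the signed shift on $\mathbb R^4$, defined on the standard basis by $N\delta_a=\delta_{a+1}$ for $a=0,1,2$ and $N\delta_3=-\delta_0$. Then $N^4=-I$ and $N^T=-N^3$. For $\Lambda=\operatorname{diag}(\lambda,\lambda,\mu,\mu)$ with $\lambda,\mu>0$, put

$$B=I-\tfrac12(I-N^2)\Lambda .$$

On each of the coordinate pairs $\{0,2\}$ and $\{1,3\}$, the matrix $B$ acts as

$$B_0=\begin{pmatrix}1-\lambda/2&-\mu/2\\ \lambda/2&1-\mu/2\end{pmatrix}.$$

Let $\Pi$ be the cyclic shift on $\mathbb Z_3$ and let $E$ be the $3\times3$ matrix of ones. Define

$$Y=(N\Lambda)\otimes E,\qquad Q_t=B\otimes\Pi+tY\quad(t\in\mathbb R).$$

Each $Q_t$ conforms to $G_{12}$ and has zero diagonal. Since $\Pi^TE=E$,

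$$(I-Q_0)^TY=\big[(I-B)^TN\Lambda\big]\otimes E=\tfrac12\big[\Lambda(N-N^T)\Lambda\big]\otimes E.$$

This matrix is skew-symmetric. Consequently

$$(I-Q_t)^T(I-Q_t)=(I-Q_0)^T(I-Q_0)+t^2Y^TY$$

is even in $t$. If $\rho(Q_0)<1$ and $t\ne0$ is small, then $(Q_t,I)$ and $(Q_{-t},I)$ are distinct realizations of one spectrum.

For statement 2, take $\lambda=\mu=1$. Then $\|B_0\|_1=\|B_0\|_\infty=1$ and $\|B_0\|_2=1/\sqrt2$. The Riesz–Thorin theorem gives $\|B_0\|_r\le\gamma_r$. Since $\Pi$ is a permutation and $\|Y\|_r\le3$, we obtain $\|Q_{\pm t}\|_r\le\gamma_r+3|t|$.

For statement 3, take $\lambda=2+\sqrt2$ and $\mu=2-\sqrt2$. Then $B_0$ has zero trace and zero determinant, so $Q_0$ is nilpotent. Hence $\rho(Q_{\pm t})\to0$ as $t\to0$. ∎

The answer to Problem 1 is therefore exactly $\gamma_r$, although a particular graph may tolerate more. In particular, the classical small-gain condition $\|Q\|_2<1$ does not guarantee identifiability. Neither does any positive upper bound on the spectral radius of $Q$.

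## IV. Computation of the small-gain network

The programs in this section use only $\Phi$ and $G$. They need neither the noise variances nor a scaling in which the gain is small.

Let $\mathcal S_k\subseteq\mathbb C^n$ be the span of the columns of $\Phi$ indexed by $F_k$.

**Lemma 10.** *Let $(Q,\Omega)$ realize $\Phi$ on $G$. Put $M=DA$, and let $\xi_k$ be column $k$ of $A^{-1}$.*

1. $\xi_k\in\mathcal S_k$.
2. *Let $\xi\in\mathcal S_k$, and let $x$ be the row vector $(M\xi)^*$ with entry $k$ set to zero. Then $x_l=(xQ)_l$ for all $l\notin F_k$.*
3. *Let $b$ be a row vector supported on $F_l$, and let $x$ be $bA^{-1}$ with entry $l$ set to zero. Then $x_k=(xQ)_k$ for all $k\notin F_l$.*

*Proof.* We have $A^{-1}=\Phi M^*$, and column $k$ of $M^*$ is supported on $F_k$. This gives statement 1.

For statement 3, entry $k$ of $(bA^{-1})(I-Q)=b$ vanishes. Entry $l$ of $bA^{-1}$ does not contribute to it, because $k\ne l$ and $Q_{lk}=0$.

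For statement 2, write $\xi=\Phi\eta$ with $\eta$ supported on $F_k$. Then $(M\xi)^*=\eta^*A^{-1}$, so statement 3 applies with $k$ and $l$ exchanged. ∎

### A. Linear matrix inequalities for the spectral norm

Consider the following conditions on Hermitian $n\times n$ matrices $X_1,\dots,X_n$.

- **L1.** $X_l\succeq0$, $X_l$ is supported on $F_l\times F_l$, and $(X_l)_{ll}\ge1$.
- **L2.** For every $k$,
$$\Big[\Phi\Big(\sum_{l\in F_k\setminus\{k\}}X_l-\sum_{l\notin F_k}X_l\Big)\Phi\Big]_{F_kF_k}\succeq0.$$

Each of these $2n$ matrix inequalities has the size of one family. Condition L2 says that the difference of the two sums is a nonnegative form on $\mathcal S_k$.

**Theorem 11 (Convex revolving door).** *Let $G$ be oriented, and let $(Q,\Omega)$ realize $\Phi$ on $G$ with $g_2(Q)<1/\sqrt2$. Then L1–L2 are feasible, and every solution satisfies*

$$Q^\circ_{lk}=-\frac{(X_l)_{lk}}{(X_l)_{ll}}\qquad(k\ne l). \tag{6}$$

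*Proof.* By Lemma 3 there are $\gamma<1/\sqrt2$ and weights $t_k>0$ such that, for every row vector $x$,

$$\sum_kt_k|(xQ)_k|^2\le\gamma^2\sum_kt_k|x_k|^2. \tag{7}$$

*Feasibility.* Put $X_l=t_lM_l^*M_l$. Since $M_{ll}\neq0$, multiplying all weights by a large constant gives L1. Let $\xi\in\mathcal S_k$, and take $x$ as in Lemma 10(2). For $l\ne k$ we have $\xi^*X_l\xi=t_l|x_l|^2$. By (7),

$$\sum_{l\notin F_k}\xi^*X_l\xi=\sum_{l\notin F_k}t_l|(xQ)_l|^2\le\frac12\sum_{l\ne k}\xi^*X_l\xi.$$

This is L2.

*Exactness.* Given any solution, put $w_{lk}=t_k\,\xi_k^*X_l\xi_k\ge0$, and define

$$\alpha=\sum_k\sum_{l\notin F_k}w_{lk},\qquad\beta=\sum_k\sum_{l\in F_k\setminus\{k\}}w_{lk}.$$

Evaluating L2 at $\xi_k\in\mathcal S_k$ and summing with weights $t_k$ gives $\alpha\le\beta$.

Now fix $l$, and write $X_l$ as a sum of matrices $b^*b$ with each row vector $b$ supported on $F_l$. If $l\in F_k\setminus\{k\}$, then $k\notin F_l$ by (1). Applying Lemma 10(3) and (7) to each $b$ gives

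$$\sum_{k:\ l\in F_k\setminus\{k\}}w_{lk}\le\gamma^2\sum_{k\ne l}w_{lk}.$$

Summing over $l$, we obtain

$$\beta\le\gamma^2(\alpha+\beta)\le2\gamma^2\beta.$$

Hence $\alpha=\beta=0$. Every $b$ in the decomposition of $X_l$ therefore annihilates all $\xi_k$ with $k\ne l$, so it is a multiple of $A_l$. Thus $X_l=c_lA_l^*A_l$, with $c_l>0$ by L1. This gives (6). ∎

By Theorem 9, no method, convex or otherwise, can replace $1/\sqrt2$ by a larger constant on all oriented graphs.

**Remark (Estimated spectra).** Add edges to $G$ until any two nodes are joined in exactly one direction, and keep the diagonal of $Q$ fixed. The pairs $(Q,\Omega)$ with $g_2(Q)<1/\sqrt2$ then form an open set of real dimension $n^2$. By Theorem 6 and invariance of domain, this set is mapped homeomorphically onto an open set of Hermitian matrices. On the enlarged graph, L1–L2 are therefore feasible for every Hermitian matrix close to $\Phi$. Formula (6) turns a consistent estimate of $\Phi$ into a consistent estimate of $Q^\circ$.

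### B. Semidefinite programs for absolute gains

Higher even powers reach the whole range $\rho(|Q|)<1$. The construction uses moment functionals [12] and the principle that a uniqueness proof by sums of squares yields a convex program [13].

Below, a *form* is a real homogeneous polynomial in the real and imaginary parts of its variables. Fix an integer $s\ge1$. For each node $l$, the unknown is a linear functional $\mathcal L_l$ on forms of degree $2s$ in a row vector $b$ supported on $F_l$. It is extended to complex coefficients by linearity.

- **S1.** $\mathcal L_l(h^2)\ge0$ for every form $h$ of degree $s$, and $\mathcal L_l(|b_l|^{2s})\ge1$.
- **S2.** For every $k$, the following form in $\xi\in\mathcal S_k$ is a sum of squares:
$$\sum_{l\in F_k\setminus\{k\}}\mathcal L_l(|b\xi|^{2s})-\sum_{l\notin F_k}\mathcal L_l(|b\xi|^{2s}).$$

This is a semidefinite feasibility problem of size $n^{O(s)}$.

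**Theorem 12.** *Let $G$ be oriented, and let $(Q,\Omega)$ realize $\Phi$ on $G$ with $\rho(|Q|)<2^{-1/(2s)}$. Then S1–S2 are feasible, and every solution satisfies*

$$Q^\circ_{lk}=-\frac{\mathcal L_l\big(|b_l|^{2s-2}\,\overline{b_l}\,b_k\big)}{\mathcal L_l\big(|b_l|^{2s}\big)}\qquad(k\ne l). \tag{8}$$

*Proof.* See the Appendix. ∎

Every fixed bound $\rho(|Q|)\le\gamma<1$ is thus handled by a program of polynomial size.

## V. Identification with unmeasured nodes

Let $G$ now be any directed graph. Let $K$ and $Z$ be disjoint sets of measured nodes, and put $R=V\setminus K$. Define two graphs.

- $G^K$ has node set $K$. It has an edge $k\to l$ when $G$ has a chain from $k$ to $l$ whose internal nodes, if any, lie in $R$.
- $\overline G$ is obtained from $G$ by deleting every edge that starts in $K$.

The spectrum of the error in the Wiener estimate of $y_K$ from $y_Z$ is

$$\Phi_{K|Z}=\Phi_{KK}-\Phi_{KZ}\Phi_{ZZ}^{-1}\Phi_{ZK}.$$

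We use [1, Theorem 24]: if $Z$ $d$-separates $k$ and $l$ in the graph of an LDIM, then the Wiener estimate of $y_l$ from $(y_k,y_Z)$ equals the estimate from $y_Z$. Equivalently, the $(k,l)$ entry of $\Phi_{K|Z}$ vanishes.

**Theorem 13 (General revolving door criterion).** *Consider an LDIM with graph $G$, and assume that*

- **A1.** *$G^K$ is oriented;*
- **A2.** *$Z$ contains no descendant of $K$ in $G$;*
- **A3.** *any two distinct nodes of $K$ are $d$-separated by $Z$ in $\overline G$.*

*At any frequency where $g_r(Q)<\gamma_r$, the matrix $\Phi_{K|Z}$ has a realization $(\hat Q,\hat\Omega)$ on $G^K$ with $g_r(\hat Q)<\gamma_r$. Every such realization satisfies $\hat Q^\circ=(Q^K)^\circ$, with $Q^K$ as in (2).*

*In particular, let $i,j\in K$ be distinct. Suppose that $G^K$ has no self-loop at $j$, and that no chain from $i$ to $j$ of length at least two has all its internal nodes in $R$. Then $Q_{ji}=\hat Q^\circ_{ji}$.*

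*Proof.* Let $\bar y$ be the output obtained from the same noise after setting the columns of $Q$ indexed by $K$ to zero. This is an LDIM with graph $\overline G$, and

$$\bar y_R=(I-Q_{RR})^{-1}e_R,\qquad\bar y_K=e_K+Q_{KR}\bar y_R.$$

Solving for $y_R$ in the original model gives

$$y_R=\bar y_R+(I-Q_{RR})^{-1}Q_{RK}y_K,\qquad y_K=Q^Ky_K+\bar y_K.$$

At each frequency, $(I-Q_{RR})^{-1}$ is a polynomial in $Q_{RR}$ by the Cayley–Hamilton theorem. It follows that $Q^K$ conforms to $G^K$. It also follows that $y$ and $\bar y$ agree at nodes that are not descendants of $K$. By A2, $y_Z=\bar y_Z$. Therefore

$$\Phi_{K|Z}=(I-Q^K)^{-1}\,\bar\Phi_{K|Z}\,(I-Q^K)^{-*},$$

where $\bar\Phi$ is the spectrum of $\bar y$.

The matrix $\bar\Phi_{K|Z}$ is positive definite, and it is diagonal by A3 and [1, Theorem 24]. So $(Q^K,\bar\Phi_{K|Z})$ is a realization on $G^K$. Its gain is below $\gamma_r$ by Lemma 3. Uniqueness follows from A1 and Theorem 6. Under the final hypotheses, $Q^K_{jj}=0$ and $Q^K_{ji}=Q_{ji}$. ∎

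For $r\in\{1,2,\infty\}$, the matrix $\hat Q^\circ$ is computed by applying Section IV to $\Phi_{K|Z}$ and $G^K$. The configuration of [1, Theorem 27] is the case where $K$ is a loop of three nodes and $Z$ is their common parent.

**Example 2 (Interlocking loops with a confounder).** Let $K=\{1,2,3,4\}$ carry the edges

$$1\to2,\quad2\to3,\quad3\to1,\quad2\to4,\quad3\to4,\quad4\to1.$$

Add a measured node $5$ and unmeasured nodes $6$ and $7$, with edges $6\to5\to1$, $6\to3$ and $2\to7\to4$.

Every edge within $K$ lies on a loop, so the single door criterion of [1] does not apply. The loops overlap, so the configuration is not that of the revolving door criterion either.

Take $Z=\{5\}$. The graph $G^K$ consists of the six displayed edges and is oriented. The only path in $\overline G$ between two nodes of $K$ is $1\leftarrow5\leftarrow6\to3$, which $Z$ blocks. Hence A1–A3 hold.

Wherever $g_2(Q)<1/\sqrt2$, eight matrix inequalities of size at most three recover $Q_{21}$, $Q_{32}$, $Q_{13}$, $Q_{43}$ and $Q_{14}$. They also recover $Q_{42}+Q_{47}Q_{72}$. Any of these transfer functions may be zero, non-causal or free of delay.

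## VI. Conclusion

On graphs without two-cycles, the ambiguity of the revolving door requires a definite amount of feedback. That amount is $\gamma_r$ in the scaled $\ell^r$ norm, independently of the size of the network, and no larger universal constant is possible. For the spectral norm, one system of linear matrix inequalities recovers the network up to the threshold. For absolute gains, a sequence of semidefinite programs does the same. Two questions are not settled here: whether uniqueness persists at gain exactly $\gamma_r$, and whether a single program of polynomial size covers all networks with $\rho(|Q|)<1$.

## Appendix

### Proof of Theorem 12

Write $f\preccurlyeq g$ when $g-f$ is a sum of squares of forms. By S1, each $\mathcal L_l$ respects this order on forms of degree $2s$.

*Jensen's inequality as a sum of squares.* For a probability vector $\pi$ and complex variables $a_l$, we claim that

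$$\Big|\sum_l\pi_la_l\Big|^{2s}\preccurlyeq\sum_l\pi_l|a_l|^{2s}. \tag{9}$$

The argument is the standard one for polynomials whose Hessian is a sum of squares [14]. The second derivative of $\varphi(a)=|a|^{2s}$ in the direction $h$ is

$$\varphi''(a)[h]=2s|a|^{2s-2}|h|^2+4s(s-1)|a|^{2s-4}(\operatorname{Re}\bar ah)^2,$$

with the last term absent for $s=1$. This is a sum of squares. Put $m=\sum_l\pi_la_l$ and $h_l=a_l-m$. The first-order terms of Taylor's formula cancel in the average, leaving

$$\sum_l\pi_l\varphi(a_l)-\varphi(m)=\sum_l\pi_l\int_0^1(1-\tau)\,\varphi''(m+\tau h_l)[h_l]\,d\tau.$$

Sums of squares of a given degree form a closed convex cone, so (9) follows.

*The gain inequality as a sum of squares.* Choose an entrywise positive $\Gamma\ge|Q|$ whose spectral radius $\gamma$ satisfies $\gamma^{2s}<1/2$. Let $u,v$ be positive vectors with $\Gamma u=\gamma u$ and $v^T\Gamma=\gamma v^T$. Define

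$$\pi_{lk}=\frac{v_l\Gamma_{lk}}{\gamma v_k},\qquad t_k=u_kv_k^{1-2s}.$$

Then $\sum_l\pi_{lk}=1$ and $\sum_ku_kv_k\pi_{lk}=u_lv_l$. For a row vector $x$,

$$(xQ)_k=\gamma v_k\sum_l\pi_{lk}\,\frac{Q_{lk}}{\Gamma_{lk}}\,\frac{x_l}{v_l}.$$

Since $|Q_{lk}|\le\Gamma_{lk}$, inequality (9) gives

$$|(xQ)_k|^{2s}\preccurlyeq\gamma^{2s}v_k^{2s}\sum_l\pi_{lk}v_l^{-2s}|x_l|^{2s}.$$

Multiplying by $t_k$ and summing over $k$ yields

$$\sum_kt_k|(xQ)_k|^{2s}\preccurlyeq\gamma^{2s}\sum_lt_l|x_l|^{2s}. \tag{10}$$

*Feasibility.* Let $\mathcal L_l(f)=t_lf(M_l)$. After multiplying all weights by a large constant, S1 holds. For $\xi\in\mathcal S_k$, the vector $x$ of Lemma 10(2) depends real-linearly on $\xi$. Substituting it in (10) and discarding sums of squares gives

$$\sum_{l\notin F_k}t_l|M_l\xi|^{2s}\preccurlyeq\frac12\sum_{l\ne k}t_l|M_l\xi|^{2s}.$$

This is S2.

*Vanishing of the cross terms.* Given any solution, put $w_{lk}=t_k\mathcal L_l(|b\xi_k|^{2s})\ge0$. Define $\alpha$ and $\beta$ from these numbers as in the proof of Theorem 11. Evaluating S2 at the vectors $\xi_k$ gives $\alpha\le\beta$.

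For fixed $l$, substitute the vector $x$ of Lemma 10(3), which is linear in $b$, into (10). Using (1) and applying $\mathcal L_l$ gives

$$\sum_{k:\ l\in F_k\setminus\{k\}}w_{lk}\le\gamma^{2s}\sum_{k\ne l}w_{lk}.$$

Thus $\beta\le\gamma^{2s}(\alpha+\beta)\le2\gamma^{2s}\beta$, and so $\alpha=\beta=0$. In other words,

$$\mathcal L_l(|b\xi_k|^{2s})=0\qquad(k\ne l). \tag{11}$$

*Reading off the network.* Fix $k\ne l$, and let $f$ be the real or imaginary part of $b\xi_k$. Since $0\preccurlyeq f^{2s}\preccurlyeq|b\xi_k|^{2s}$, equation (11) gives $\mathcal L_l(f^{2s})=0$.

For any linear form $g$, set $c_j=\mathcal L_l(f^jg^{2s-j})$. The matrix $(c_{i+j})_{0\le i,j\le s}$ is positive semidefinite by S1. If $c_{2i}=0$, its row $i$ vanishes. For $i\ge2$, that row contains $c_{2i-2}$. Descending from $c_{2s}=0$ gives $c_2=0$, and then row $1$ gives $c_1=0$.

The powers $g^{2s-1}$ span the forms of degree $2s-1$. Hence $\mathcal L_l((b\xi_k)h)=0$ for every $h$ of that degree and every $k\ne l$.

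Finally, $b=\sum_k(b\xi_k)A_k$. Taking $h=|b_l|^{2s-2}\overline{b_l}$ gives the identity of row vectors

$$\mathcal L_l(h\,b)=c\,A_l,\qquad c=\mathcal L_l\big(h\,(b\xi_l)\big).$$

Entry $l$ reads $cA_{ll}=\mathcal L_l(|b_l|^{2s})\ge1$. Dividing entry $k$ by entry $l$ gives (8). ∎
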